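# NSGA-II with a Constant Population Size Provably Collapses on Curved Pareto Fronts, Even with an Archive

Claude

*Autonomous unpublished manuscript*

## Abstract

A popular way to run a multi-objective evolutionary algorithm (MOEA) is to evolve a small population and collect all non-dominated solutions in an archive. Bian et al. [2024] supported this practice with fast running time bounds for NSGA-II and SMS-EMOA on two problems, both of which have a straight Pareto front. In this paper, we prove that the picture reverses for NSGA-II once the front is curved.

We consider all bi-objective linear problems with bounded weight ratios and a constant fraction of conflicting bits. For every constant population size $\mu\ge6$ and every initial population, NSGA-II with uniform crossover *collapses*. After $O(n\log n)$ generations, and for $e^{n^{\Omega(1)}}$ generations, none of its solutions lies noticeably above the line through the two extreme points. The resulting loss does not shrink as $\mu$ increases, and it can be a factor arbitrarily close to 2.

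An archive does not compensate: on every such problem with a curved front, its approximation error stays bounded away from zero for equally long. With one-point crossover, the archive fails in the same way on a weighted OneMinMax problem that SMS-EMOA with an archive solves in $O(n\log n)$ expected time.

## 1 Introduction

Many optimization tasks ask for a compromise between conflicting objectives. The best possible compromises form the Pareto front, and multi-objective evolutionary algorithms (MOEAs) are a standard tool for finding or approximating it. The most widely used one is NSGA-II [Deb et al., 2002], which chooses among non-dominated solutions by their crowding distance. SMS-EMOA [Beume et al., 2007] uses their hypervolume contribution instead.

The population is usually far smaller than the front. It can also *deteriorate*, by discarding good solutions and later accepting worse ones [Laumanns et al., 2002; Li and Yao, 2019]. For both reasons, it has become common to record all non-dominated solutions in an archive. Bian et al. [2024] gave the first running time analysis of this practice. They proved that, with an archive, a constant population size suffices for NSGA-II and SMS-EMOA on OneMinMax and LeadingOnesTrailingZeroes. In their proofs, the population finds the two extreme solutions, and crossover fills in the line between them.

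On those two problems, this line is the Pareto front. Bian et al. proposed combinatorial problems as a next step, and there the front is normally curved. This is already so for two linear objectives, such as the profit and the weight of a set of items. Two questions then arise. How far can a small population deteriorate? And does the archive make up for the loss?

In this paper, we answer both questions for NSGA-II with a constant population size. Table 1 summarizes the results. With uniform crossover, the population loses essentially everything above the line between the extremes, even if it starts as an optimal approximation of the front. The archive then fails on every curved linear problem in our class. For the one-point crossover used by Bian et al., a slight reweighting of OneMinMax defeats NSGA-II but not SMS-EMOA.

| | OneMinMax (see Bian et al. [2024]) | Curved fronts (this paper) |
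|---|---|---|
| NSGA-II with an archive, uniform crossover, constant $\mu\ge6$ | not studied | $e^{n^{\Omega(1)}}$ on every curved linear problem [Thm 2] |
| NSGA-II with an archive, one-point crossover, constant $\mu\ge4$ | $O(n\log n)$ | $e^{n^{\Omega(1)}}$ on WeightedOneMinMax [Thm 3] |
| NSGA-II without an archive, $\mu=8(n+1)$ | $O(n^2\log n)$ | $O(n^2\log n)$ on WeightedOneMinMax [Prop. 1] |
| SMS-EMOA with an archive, one-point crossover, $\mu=3$ | $O(n\log n)$ | $O(n\log n)$ on WeightedOneMinMax [Thm 4] |

*Table 1: Expected number of fitness evaluations for finding the Pareto front, for problem size $n$ and population size $\mu$. The two lower bounds hold already for reaching a sufficiently small constant error.*

The collapse has two causes. Uniform crossover places offspring near the midpoint of their parents, and thus inside a curved front. Meanwhile, the crowding distance ignores how far out a solution lies. Our main technical result is that, from any configuration, the outermost solution can be crowded out by inferior offspring within a constant number of generations. This erodes the population much faster than mutation can repair it.

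Deterioration has long been observed in experiments. Kukkonen and Deb [2006] pointed out that NSGA-II can remove several neighboring solutions at once. Zheng and Doerr [2025] turned this into examples in which a single selection step opens large gaps on the OneMinMax front, and they noted that the long-run dynamics had resisted a lower bound. Our proofs exploit the same feature of the selection.

The lower bounds known to us have other causes. On OneMinMax, NSGA-II with $\mu=n+1$ cannot hold the whole front at once [Zheng and Doerr, 2023], and its steady-state variant can miss an optimal spread [Alghouass et al., 2025]. With three or more objectives, the crowding distance harms both coverage [Zheng and Doerr, 2024] and approximation [Tu et al., 2027]. These results concern the spread of a population in which every solution is Pareto optimal, and they involve no archive. The closest result with an archive is by Ren et al. [2025], who showed that mutation-only SMS-EMOA with $\mu=2$ can miss the middle of the OneJumpZeroJump front. There, the population has room for the two extremes only.

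To the best of our knowledge, this paper gives the first proof that NSGA-II moves away from the Pareto front, and stays away, on a whole class of bi-objective problems. The results are asymptotic in $n$ for fixed $\mu$. The hidden constants grow rapidly with $\mu$, so we make no claim about the problem size at which the effect appears in practice.

## 2 Preliminaries

This section introduces the notation, the algorithms and the problems.

### 2.1 Multi-objective Optimization

We maximize $f=(f_1,f_2)$ over $\{0,1\}^n$.

**Definition 1 (Domination).** A solution $x$ *weakly dominates* $y$ if $f_j(x)\ge f_j(y)$ for $j=1,2$. It *dominates* $y$ if, in addition, $f(x)\neq f(y)$. The *Pareto front* consists of the objective vectors of the solutions that are not dominated by any solution.

Besides Chernoff–Hoeffding bounds, we use the multiplicative drift theorem [Doerr et al., 2012]. It states that if $X_t\in\{0\}\cup[x_{\min},\infty)$ decreases in expectation by at least $cX_t$ in every step, then it reaches 0 in expected time at most $(1+\ln(X_0/x_{\min}))/c$.

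### 2.2 NSGA-II and SMS-EMOA with an Archive

We follow the formulations of Bian et al. [2024]. NSGA-II keeps a population $P$ of even size $\mu$, initialized uniformly at random unless stated otherwise. One generation works as follows.

1. Select $\mu/2$ pairs of parents. Each parent is the better, by rank and crowding distance, of two members of $P$ drawn uniformly with replacement.
2. For each pair, create two offspring by crossover with probability $0.9$, and copy the parents otherwise. Then flip each bit of each offspring independently with probability $1/n$.
3. Partition the multiset $R$ of the $\mu$ members and the $\mu$ offspring into non-dominated fronts. Keep $\mu$ solutions, preferring earlier fronts and, within a front, larger crowding distance.

For the crowding distance, a front is sorted by each objective. The first and last solutions receive $\infty$. Every other solution receives the difference between the values of its two neighbors, divided by the range of that objective in the front. The two contributions are added. All ties, in sorting and in selection, are broken independently and uniformly at random.

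*Uniform crossover* exchanges each position of the parents independently with probability $1/2$. *One-point crossover* exchanges their first $i$ bits, for a uniformly random $i\in\{1,\dots,n\}$.

SMS-EMOA creates one offspring per generation. It selects parents uniformly, applies one-point crossover with probability $0.9$ (a prefix of the first parent followed by a suffix of the second), and mutates as above. It then removes a solution of the last front with the smallest hypervolume contribution. One best solution for each objective is always kept.

The *archive* stores one solution for each non-dominated objective vector evaluated so far. It does not influence the search.

### 2.3 Linear Problems and WeightedOneMinMax

**Definition 2 (Linear problem).** Let $W\ge1$ and $\alpha\in(0,1]$ be constants. A *linear problem* has objectives $f_j(x)=c_j+\sum_{i=1}^n w_{ji}x_i$ with $1\le|w_{ji}|\le W$, and it has $k\ge\alpha n$ *conflicting* positions, i.e., positions with $w_{1i}w_{2i}<0$.

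Let $e_j$ be the unique maximizer of $f_j$. We normalize the objectives by
$$g_1(x)=\frac{f_1(x)-f_1(e_2)}{f_1(e_1)-f_1(e_2)},\qquad g_2(x)=\frac{f_2(x)-f_2(e_1)}{f_2(e_2)-f_2(e_1)},$$
so that $g(e_1)=(1,0)$ and $g(e_2)=(0,1)$. Both denominators lie in $[k,Wk]$, and hence $|g_j|\le W/\alpha$.

If $x$ has Hamming distance $H$ from $e_1$, then $1-g_1(x)\ge H/(Wk)$ and $|g_2(x)|\le WH/k$. Together with the symmetric statement, this gives
$$|g_2(x)|\le W^2(1-g_1(x)),\qquad |g_1(x)|\le W^2(1-g_2(x)).\tag{1}$$

**Definition 3 (Height and error).** The *height* of $x$ above the line through the extremes is $h(x)=g_1(x)+g_2(x)-1$. The *bulge* of the problem is $\beta=\max_x h(x)$, and the problem is *curved* if $\beta=\Omega(1)$. The *error* of a solution set $X$ is its additive approximation error
$$\mathrm{err}(X)=\max_{y\in\{0,1\}^n}\ \min_{x\in X}\ \max_{j}\,\big(g_j(y)-g_j(x)\big).$$

Choosing $y$ of height $\beta$ shows that
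$$\mathrm{err}(X)\ge\big(\beta-\max\nolimits_{x\in X}h(x)\big)/2.\tag{2}$$
In contrast, $\mu$ solutions always suffice for error $1/(\mu-1)$: for $i=0,\dots,\mu-1$, maximize $g_2$ subject to $g_1\ge i/(\mu-1)$.

**Definition 4 (WeightedOneMinMax).** For even $n$ and a constant $w>0$, let
$$f_1(x)=\sum_{i=1}^n\big(w+[i\text{ odd}]\big)x_i,\qquad f_2(x)=\sum_{i=1}^n\big(w+[i\text{ even}]\big)(1-x_i).$$

Up to scaling, this is a linear problem with $e_1=1^n$ and $e_2=0^n$. Let $u(x)$ be the fraction of 1-bits in $x$, called its *level*. Let $\Delta(x)$ be the number of 1-bits at odd positions minus the number at even positions. Then
$$g_1=u+h/2,\qquad g_2=1-u+h/2,\qquad h=2\beta\Delta/n,\qquad \beta=1/(2w+1).\tag{3}$$
In particular, $|h|\le\beta$, and of any two solutions on the same level, one weakly dominates the other. The Pareto front has one point on each of the $n+1$ levels. It consists of two straight segments that meet at the *knee* $(10)^{n/2}$.

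Throughout, $n$ is sufficiently large and $N=\exp(n^{1/20})$. When $\mu$ is constant, hidden constants may depend on $\mu$, $W$, $\alpha$ and $w$.

## 3 Analysis of the Population of NSGA-II

In this section, we prove the collapse theorem. The idea is to measure solutions by a slightly convex version of their height. One generation can barely increase the largest value in the population, whereas a suitable short sequence of generations decreases it substantially.

**Theorem 1.** *Consider NSGA-II with uniform crossover, a constant population size $\mu\ge6$ and an arbitrary initial population, solving any linear problem. There is a constant $C$ such that the following holds for every $\varepsilon\in[n^{-1/5},1/2]$. With probability at least $1-1/N$, every member and every offspring in every generation $t$ with $Cn\ln(1/\varepsilon)\le t\le N$ has height at most $\varepsilon$.*

### 3.1 The Extremes and the Potential

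The first lemma adapts the first phase of the analysis of Bian et al. [2024].

**Lemma 1.** *Let $\mu\ge4$ be constant and $\sigma\in[n^{-1/2},1/2]$. With either crossover, and with probability $1-e^{-\Omega(\sqrt n)}$, all populations after $O(n\log(1/\sigma))$ generations satisfy $\max_{x\in P}g_j(x)\ge1-\sigma$ for $j=1,2$.*

*Proof.* At most four solutions of the first front have infinite crowding distance. Hence the deficit $X=f_j(e_j)-\max_{x\in P}f_j(x)\le Wn$ never increases. A best solution differs from $e_j$ in at least $X/W$ bits. With probability $\Omega(X/n)$, it is chosen as both parents of a pair and mutation flips just one of these bits, which decreases $X$ by at least 1.

As long as $X\ge\sigma\alpha n$, a Chernoff bound shows that $O(n)$ generations halve $X$ with probability $1-e^{-\Omega(\sqrt n)}$. A total of $O(\log(1/\sigma))$ halvings suffices. ∎

For the rest of this section, let
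$$\nu=n^{-0.46},\qquad n^{-1/5}/4\le\kappa\le\kappa_0,\qquad\sigma=\kappa^2,$$
where $\kappa_0$ is a sufficiently small constant depending on $\mu$, $W$ and $\alpha$. We write $\|x-y\|$ for the $\ell_1$-distance between $g(x)$ and $g(y)$. The *potential* of a solution is
$$\varphi=g_1+g_2-1+\kappa(g_1-g_2)^2\ \ge\ h.$$
On $[-W/\alpha,W/\alpha]^2$, both partial derivatives of $\varphi$ with respect to $(g_1,g_2)$ lie in $[1/2,3/2]$.

An offspring $c$ of parents $x$ and $y$ is *typical* if $g(c)$ is within $\ell_1$-distance $\nu$ of $(g(x)+g(y))/2$. If no crossover is applied, we take both $x$ and $y$ to be the copied parent. By Hoeffding's inequality, crossover deviates from the midpoint by more than $\nu/2$ with probability $e^{-\Omega(n^{0.08})}$. Mutation flips more than $\sqrt n$ bits with probability $e^{-\Omega(\sqrt n)}$. Thus an offspring is typical with probability $1-e^{-\Omega(n^{0.08})}$, and a typical offspring satisfies
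$$\varphi(c)\le\frac{\varphi(x)+\varphi(y)}2-\frac\kappa4\big(s(x)-s(y)\big)^2+2\nu,\qquad s=g_1-g_2.\tag{4}$$
If $x$ and $y$ lie in the same front, then $|s(x)-s(y)|=\|x-y\|$.

**Prescribed generations.** Since $\mu$ is constant, the following event has probability $\Omega(1)$ in every generation:

- each tournament draws a prescribed solution twice;
- crossover is applied to every pair, and mutation flips no bit;
- all ties are broken in a prescribed way.

The positions exchanged by crossover are independent of these choices, so we may inspect them before prescribing the rest.

We always prescribe that the two sortings of the first front are the reverse of each other. The first front is then a single list, with $g_1$ increasing from left to right. The crowding distance of an inner member is the distance between its two list neighbors in the metric
$$d(x,y)=|g_1(x)-g_1(y)|/\rho_1+|g_2(x)-g_2(y)|/\rho_2,$$
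where $\rho_j$ is the range of $g_j$ in the first front. This metric is additive along the list.

**Spanning populations.** Call $P$ *spanning* if $\max_{x\in P}g_j(x)\ge1-\sigma$ for both $j$. This property is never lost. By (1), a solution with $g_j\ge1-\sigma$ has its other coordinate in $[-W^2\sigma,W^2\sigma]$. For small $\kappa_0$, we obtain three facts.

- **(S1)** A solution with $g_j\ge1-\sigma$ has potential at most $1.5\kappa$. In a spanning population, $\frac12\|x-y\|\le d(x,y)\le2\|x-y\|$.
- **(S2)** Suppose that $y$ maximizes $\varphi$ in a spanning population and $\varphi(y)\ge2.5\kappa$. Then $y$ is in the first front, so $\kappa s(y)^2\le1.5\kappa$ and $h(y)\ge\kappa$. Both coordinates of $y$ are therefore at least $\kappa$, and (1) gives $g_j(y)\le1-\kappa/W^2$ for both $j$. In particular, $y$ is not an end of the list.
- **(S3)** If $z$ lies strictly to the right of $y$ in the first front and $\varphi(z)\le\varphi(y)$, then the derivative bounds give $g_2(y)-g_2(z)\ge\|y-z\|/4$. The symmetric statement holds on the left.

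### 3.2 Crowding Out the Solution of Largest Potential

The next lemma is the core of the paper. A *copy* of $y$ means any solution with objective vector $f(y)$, including $y$ itself. Define
$$J=\mu\lceil\log_2(4W^2)\rceil,\qquad\eta=\frac{2^{-J-3}}{J(20\mu)^J},\qquad\delta=\frac{\kappa\eta^2}{512}.$$
Note that $J$ and $\eta$ are constants and that $\nu=o(\delta)$.

**Lemma 2.** *Let $P$ be spanning, and let $y\in P$ maximize $\varphi$, with $\varphi(y)\ge2.5\kappa$. With probability $\Omega(1)$, all copies of $y$ leave the population within $O(1)$ generations, and every offspring created until then is a copy of $y$ or has potential at most $\varphi(y)-\delta$.*

*Proof.* We prescribe $O(1)$ generations. In each of them, one or two pairs are *active*. Their offspring are required to be typical, which holds with probability $1-o(1)$, and we will check that their potential is at most $\varphi(y)-\delta$. Thus $y$ remains a maximizer of $\varphi$. All other pairs cross $y$ with itself, and there is at least one such pair because $\mu\ge6$. Ties in crowding distance are broken against the copies of $y$.

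We stop as soon as no copy survives. So we assume that a copy survives each generation, and derive a contradiction.

The *left gap* and the *right gap* are the $d$-distances from $y$ to the nearest non-copy of the first front on each side. Let $\ell'$ and $r'$ be the gaps in $R$. The leftmost copy has crowding distance $\ell'$, the rightmost copy has $r'$, and all other copies have 0. This yields two facts.

- **(F1)** Every non-copy of the first front with crowding distance at least $\max\{\ell',r'\}$ survives. This includes the nearest non-copy on the side of the larger gap.
- **(F2)** Suppose that the nearest non-copy on some side is removed. Then the copy next to it, all inner copies and all dominated solutions are removed as well. The survivors are one copy and $\mu-1$ non-copies of the first front. Since $P$ has at most $\mu-1$ non-copies, the number of non-copies removed from the first front is at most the number of active offspring in it.

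The first phase makes both gaps at most $\eta$. The second phase overfills the population with well-separated solutions.

**First phase.** Let $\ell$ and $r$ be the gaps in $P$, and suppose that $\max\{\ell,r\}>\eta$.

If $r\ge\eta/4$, *bisecting* the right gap means crossing $y$ with its nearest non-copy $z$ on the right. The two offspring $c$ and $c'$ satisfy
$$g(c)+g(c')=g(y)+g(z).$$
By (4) and (S1), their potential is at most $\varphi(y)-\delta$. By (S2), both of their coordinates are below $1-\sigma$. The objective vectors at the ends of the list, and hence $d$, therefore stay fixed in this phase.

By (S3), both offspring have a $g_2$-value strictly between $g_2(z)$ and $g_2(y)$. At least one of them has $g_1>g_1(y)$. It is not dominated by a member of $P$, nor by an offspring of a left bisection, which has $g_1<g_1(y)$. Hence one or both offspring enter the first front, directly to the right of the copies of $y$. The members of the old list that they dominate, if any, form an initial part of its right side.

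The resulting right gap $r^*$ in $R$ satisfies
$$r^*=r/2\pm O(\nu),\qquad\text{and}\quad r^*\le r/2\ \text{ if both offspring enter the first front.}\tag{5}$$
The second statement holds because then $d(y,c)+d(y,c')=r$. If $r<\eta/4$, we set $r^*=0$. We define $\ell^*$ symmetrically.

We reserve the first pair for a possible left bisection and the second for a possible right bisection. Inspecting the positions they would exchange determines $\ell^*$ and $r^*$. By symmetry, assume $\ell^*\ge r^*$. Writing $\lesssim$ for inequalities up to an additive $O(\nu)$, we have $r\lesssim\ell$ and $\ell\ge\eta/4$. Let $\ell^+$ and $r^+$ denote the gaps in the next population.

*Case 1: $r<\ell^*$.* We bisect only the left gap. By (F1), $\ell^+=\ell^*$, and every non-copy removed from the first front has crowding distance below $\ell^*$.

Let $z_1,z_2,\dots$ be the non-copies on the right, in order. If $z_1$ survives, then $r^+=r$. If $z_2$ is the first survivor, then $r^+$ equals the crowding distance of $z_1$. If $z_3$ is the first survivor, then $r^+$ equals $r$ plus the crowding distance of $z_2$. Thus (F2) gives two possibilities.

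- If one offspring enters the first front, then $r^+\le\ell^*$.
- If both enter, then $r^+\le r+\ell^*<2\ell^+$. We call this a *slow step*. By (5), it requires $r<\ell/2$.

*Case 2: $r\ge\ell^*$.* Here $r\ge\eta/4$. We show how to achieve
$$\ell^+\lesssim\ell/2,\qquad r^+\lesssim(\ell+r)/2.\tag{6}$$
First consider bisecting only the left gap, with some fixed tie-breaking of the prescribed kind. If this removes all copies of $y$, we prescribe it and are done. Otherwise, (F1) gives $r^+=r$. If an active offspring survives as well, then (6) holds and we prescribe this generation.

In the remaining situation, no active offspring would survive. By (F2), all non-copies of $P$ would then be in the first front and survive. Each of them would have crowding distance at least $\ell^*$, because it is preferred to the offspring next to $y$.

In this situation we bisect both gaps instead, keeping the same order among the non-copies of $P$. The gaps in $R$ are now $\ell^*\ge r^*$. By (F1), $\ell^+=\ell^*$, and every non-copy removed from the first front has crowding distance below $\ell^*$.

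Let $c$ be the rightmost active offspring in the list, followed by $z_1,z_2,\dots$. We have $d(y,c)\lesssim r/2$. The solution $z_2$, if it exists, has the same neighbors as under the left bisection alone, so it survives. If it does not exist, then $z_1$ is an end of the list and survives. There are three possibilities.

- The offspring $c$ survives.
- The offspring $c$ is removed and $z_1$ survives. The crowding distance of $c$ gives $d(c,z_1)<\ell^*$.
- Both $c$ and $z_1$ are removed. The crowding distance of $z_1$ gives $d(c,z_2)<\ell^*$.

In each case $r^+\lesssim r/2+\ell^*$, which proves (6).

*Progress.* Let $V=\ell+r+\max\{\ell,r\}$, so that $2\ell+r\le V\le4$. Let $V^+$ be its next value.

- In Case 2, $V^+\lesssim\frac32\ell+r\lesssim\frac56V$.
- In Case 1 without a slow step, $V^+\lesssim\frac32\ell\le\frac34V$.
- In a slow step, $V^+\le\frac32\ell+2r\le V$.

A slow step needs one gap to be less than half of the other, and it leaves $r^+<2\ell^+$. It can therefore be followed by another slow step only if $r^+<\ell^+/2$, and then $V^+\le\frac52\ell^*\le\frac58V$. So any two consecutive steps reduce $V$ to at most $\frac56V+O(\nu)$. After $O(\log(1/\eta))=O(1)$ generations, both gaps are at most $\eta$.

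**Second phase.** We prescribe $J$ more generations. Each has one active pair, which crosses a member of $P$ with a member that maximizes $g_1$. By (4) and (S1), the active offspring have potential at most
$$(\varphi(y)+1.5\kappa)/2+2\nu\le\varphi(y)-\delta.$$

We first show that selection loses very little in these generations. Let $M$ be the larger gap in $P$, now measured in $\|\cdot\|$. Initially $M\le2\eta$. Adding offspring cannot decrease the $g_2$-value of the nearest non-copy on the right, nor the $g_1$-value of the nearest one on the left. By (S3), the gaps in $R$ are thus at most $4M$ in $\|\cdot\|$, and at most $8M$ in $d$.

By (F1), every removed member of the first front has crowding distance at most $8M$. It is therefore within $\|\cdot\|$-distance $16M$ of both list neighbors. At most $\mu$ solutions are removed, and the ends survive. So every removed member of the first front has a survivor within distance $16\mu M$ on each side, and the next value of $M$ is at most $20\mu M$.

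Let $\theta=2\eta(20\mu)^J=2^{-J-2}/J$. We have shown that, in each of the $J$ generations,
$$\text{every }x\in R\text{ has a survivor }x'\text{ with }g_j(x')\ge g_j(x)-\theta\text{ for }j=1,2.\tag{7}$$

Now let $q_i=(1-2^{-i},2^{-i})$ and $\xi_m=W^2\sigma+m(\theta+\nu)$. We maintain the following invariant: after $m$ generations of this phase, for each $i\le m$, the population contains a solution $v_i$ with $g(v_i)\ge q_i-\xi_m$ in both coordinates.

For $m=0$, take a maximizer of $g_2$. For the induction step, cross $v_m$ with a maximizer of $g_1$. Since $q_{m+1}$ is the midpoint of $q_m$ and $(1,0)$, a typical offspring $c$ satisfies $g(c)\ge q_{m+1}-\xi_m-\nu$. Applying (7) to $v_0,\dots,v_m$ and $c$ gives the invariant for $m+1$.

For small $\kappa_0$, we have $\xi_J\le2^{-J-1}$. After $J$ generations, the invariant and (1) give
$$2^{-i-1}\le g_2(v_i)\le W^2\big(1-g_1(v_i)\big)<2W^2\,2^{-i}\qquad(0\le i\le J).$$
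These intervals are disjoint for the $\mu+1$ multiples $i$ of $\lceil\log_2(4W^2)\rceil$ in $[0,J]$. The population would thus contain $\mu+1$ different solutions, which is the desired contradiction. ∎

### 3.3 The Collapse

*Proof of Theorem 1.* Let $\kappa=\min\{\varepsilon/4,\kappa_0\}$, and let $\Phi_t$ be the largest potential in the population of generation $t$. By Lemma 1, with probability $1-e^{-\Omega(\sqrt n)}$ the population is spanning from a fixed generation $t_0=O(n\ln(1/\varepsilon))$ on.

With probability $1-Ne^{-\Omega(n^{0.08})}$, all offspring of the first $N$ generations are typical. By (4), the offspring of generation $t$ then have potential at most $\Phi_t+2\nu$. In particular, $\Phi_{t+1}\le\Phi_t+2\nu$.

Suppose that the population is spanning and $\Phi_t\ge3\kappa$. We apply Lemma 2 repeatedly, as long as the largest potential exceeds $\Phi_t-\delta\ge2.5\kappa$. Each application removes one objective vector of potential above $\Phi_t-\delta$ and creates no new one. So at most $\mu$ applications are needed. Hence there are constants $L,q>0$ such that, with probability at least $q$, the largest potential drops to at most $\Phi_t-\delta$ within $L$ generations.

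Now take any window of $T=\lceil n^{1/4}\rceil$ generations between $t_0$ and $N$, and divide it into blocks of $L$ generations. Call a block *good* if its first population is not spanning, or has $\Phi<3\kappa$, or if such a drop occurs in the block. Given the past, each block is good with probability at least $q$. By a Chernoff bound, the window contains $\Omega(T)$ good blocks with probability $1-e^{-\Omega(n^{1/4})}$.

If $\Phi\ge3\kappa$ held throughout the window, $\Phi$ would decrease in total by
$$\Omega(T\delta)-2T\nu=\Omega(n^{1/20}).$$
This is impossible because $\Phi=O(1)$. So, by a union bound, every such window contains a generation with $\Phi<3\kappa$.

From generation $t_0+T$ on, all members and offspring therefore satisfy
$$h\le\varphi\le3\kappa+2(T+1)\nu\le4\kappa\le\varepsilon,$$
where we used $T\nu=O(n^{-0.21})=o(\kappa)$. The failure probabilities sum to less than $1/N$. ∎

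By (2), the population has error at least $\beta/2-o(1)$ from generation $O(n\log n)$ to generation $N$. This bound does not depend on $\mu$, although $\mu$ solutions can achieve error $1/(\mu-1)$. It holds even if NSGA-II starts from these solutions.

On WeightedOneMinMax, every member of the collapsed population is worse than the knee in some objective by a factor of at least $1+\beta-o(1)$. This factor is $4/3-o(1)$ for the weights 1 and 2, and it approaches 2 as $w\to0$.

## 4 Analysis of NSGA-II with an Archive

After the collapse, the archive receives nothing of substantial height. In this section, we show that the time before the collapse is too short to fill it. We use the classical argument that some bits are never mutated [Droste et al., 2002].

**Lemma 3.** *Consider NSGA-II with either crossover, constant $\mu$ and random initialization, solving a curved linear problem. For every constant $C$, there is a constant $\gamma>0$ such that, with probability $1-e^{-\Omega(n)}$, all solutions of the first $Cn$ generations have height at most $(1-\gamma)\beta$.*

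*Proof.* Let $x^*$ maximize $h$. Since $h$ is affine, we can write $h(x)=\beta-\sum_{i:\,x_i\ne x_i^*}b_i$ with $0\le b_i=O(1/n)$. From $h(e_1)=0$ we get $\sum_ib_i\ge\beta$.

Call position $i$ *stuck* if all initial solutions differ from $x^*$ there and no mutation flips this position in the first $Cn$ generations. Crossover cannot change a stuck position. Positions are stuck independently, each with probability at least $2^{-\mu}(1-1/n)^{\mu Cn}\ge2\gamma$ for a constant $\gamma>0$. By Hoeffding's inequality, the $b_i$ of the stuck positions sum to at least $\gamma\beta$ with probability $1-e^{-\Omega(n)}$. ∎

**Theorem 2.** *Consider NSGA-II with an archive, uniform crossover and a constant population size $\mu\ge6$, solving any curved linear problem. Each of the following holds with probability at least $1-2/N$.*

1. *With random initialization, the archive has error $\Omega(1)$ throughout the first $N$ generations.*
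2. *If the initial population consists of $e_1$, $e_2$ and $\mu-2$ random solutions, the archive has error at least $\beta/2-n^{-1/5}$ throughout the first $N$ generations.*

*Proof.* For the first claim, apply Theorem 1 with a constant $\varepsilon\le\beta/2$. It bounds all heights by $\beta/2$ from generation $O(n)$ on. Lemma 3 bounds all earlier heights by $(1-\gamma)\beta$. The claim follows from (2).

For the second claim, let $\kappa=n^{-1/5}/4$. A random solution has $\mathbb E[g_j]\le1/2$, since the conflicting positions contribute $1/2$ in expectation and the others contribute at most 0. By Hoeffding's inequality, both of its coordinates are at most $1/2+\nu$ with probability $1-e^{-\Omega(n^{0.08})}$. Its potential is then at most $2\nu$, by the monotonicity of $\varphi$.

Thus the initial population is spanning and $\Phi_0=\kappa$. The proof of Theorem 1 applies with $t_0=0$. During the first $T$ generations, all potentials are at most $\kappa+2(T+1)\nu\le4\kappa$ as well. So no height exceeds $n^{-1/5}$, and (2) completes the proof. ∎

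We next turn to one-point crossover, which is the operator analyzed by Bian et al. [2024]. Here an offspring can be much higher than both parents, so (4) is not available. Instead, we show that the whole population is replaced again and again by offspring of the two extremes.

**Theorem 3.** *Let $\mu\ge4$ and $w\ge1400\mu^2$ be constants. Consider NSGA-II with an archive, one-point crossover and random initialization, solving WeightedOneMinMax. With probability at least $1-1/N$, the archive has error $\Omega(1)$ throughout the first $N$ generations.*

*Proof.* Let $\zeta=1/(8\mu)$. The choice of $w$ gives $84\beta<\zeta/(4\mu)$.

Apply Lemma 1 with $\sigma=\beta/2$. From some generation $t_0=O(n)$ on, the population contains solutions $x^{(1)}$ and $x^{(0)}$ within Hamming distance $\beta n$ of $1^n$ and $0^n$, respectively.

Call a solution *clean* if it is within Hamming distance $\zeta n$ of a *template*, i.e., a string $1^i0^{n-i}$ or $0^i1^{n-i}$ with $0\le i\le n$. Crossing $x^{(1)}$ and $x^{(0)}$ at position $i$ gives two clean offspring. Their levels are within $2\beta$ of $i/n$ and $1-i/n$.

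*Removing a solution that is not clean.* Let $y\in P$ be such a solution. Then $u(y)\in[\zeta,1-\zeta]$. Consider the numbers $2i\zeta$ and $1-2i\zeta$ for $i=1,\dots,\mu$. At most one of them is closer than $\zeta$ to $u(y)$. We choose $\mu/2-2$ indices $i$ that avoid this one. Their $\mu-4$ numbers, together with $0$, $u(y)$ and $1$, form $\mu-1$ *locations* at pairwise distance at least $\zeta$.

We prescribe a generation in which every pair crosses $x^{(1)}$ and $x^{(0)}$. Two pairs have the targets $u(y)-6\beta$ and $u(y)+6\beta$, and each other pair has one of the chosen targets $2i\zeta$. We require every crossover position, divided by $n$, to be within $\beta$ of its target. This has probability $\Omega(1)$.

By (3), if one solution weakly dominates another, their levels differ by at most $\beta$. The first front of $R$ therefore contains a solution whose level is within $4\beta$ of each location other than $u(y)$. It also contains two *flanks*, whose levels are within $4\beta$ of $u(y)-6\beta$ and $u(y)+6\beta$. Again by (3), members whose levels differ by more than $\beta$ appear in the list in the order of their levels. Both ranges $\rho_j$ lie in $[1/2,1]$.

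If $y$ is in the first front, it lies between the flanks. The flanks differ by at most $21\beta$ in each $g_j$, so $y$ has crowding distance at most $84\beta$.

Next consider two consecutive locations, where $u(y)$ is represented by the flank on the relevant side. Their representatives differ in $g_1$ by at least $\zeta-15\beta\ge\zeta/2$. As the list has at most $2\mu$ members, two adjacent members in this stretch differ in $g_1$ by at least $\zeta/(4\mu)$.

We obtain $\mu-2$ such adjacent pairs. The flanks divide them into two nonempty groups that share no solution, and a group of $m$ pairs involves at least $m+1$ solutions. Hence at least $\mu$ members of the first front have crowding distance at least $\zeta/(4\mu)>84\beta$. It follows that $y$ is removed, whether or not it is dominated.

All offspring of this generation are clean. So, with probability $\Omega(1)$, the whole population becomes clean within $\mu$ generations. With probability $1-Ne^{-\Omega(\sqrt n)}$, every window of $\lceil\sqrt n\rceil$ generations between $t_0$ and $N$ contains an entirely clean population.

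*Bounding the height in between.* With probability $1-Ne^{-\Omega(n^{1/4})}$, no mutation in the first $N$ generations flips more than $n^{1/4}$ bits. Consider the $\lceil\sqrt n\rceil$ generations after a clean population. They involve $O(\sqrt n)$ crossover positions and $O(n^{3/4})$ mutated positions. Moreover, there are at most $\mu\zeta n=n/8$ positions at which some member of the clean population differs from its template.

Outside these mutated and differing positions, every solution of the period agrees with a concatenation of $O(\sqrt n)$ pieces of templates. Such a string consists of $O(\sqrt n)$ constant runs, and each run contributes at most 1 to $\Delta$. Thus
$$\Delta\le n/8+O(n^{3/4})\le n/4,$$
which means $h\le\beta/2$ by (3).

Lemma 3 covers the first $t_0+\lceil\sqrt n\rceil=O(n)$ generations. The theorem now follows from (2). ∎

In Theorems 2 and 3, the expected time to find the Pareto front is at least $N/2$. The cause is the small population, as the following comparison shows.

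**Proposition 1.** *NSGA-II with $\mu=8(n+1)$, either crossover and no archive finds the Pareto front of WeightedOneMinMax in $O(n^2\log n)$ expected fitness evaluations.*

*Proof.* We follow Zheng and Doerr [2023]. The first front has at most $n+1$ objective vectors, and each has between one and four copies with positive crowding distance. So no non-dominated vector is lost. Each such copy also beats at least half of the population in a tournament. Hence, in every generation, any given non-dominated vector is mutated without crossover with probability $\Omega(1)$.

Multiplicative drift on the deficits of Lemma 1 yields $0^n$ and $1^n$ in $O(n\log n)$ expected generations. From a Pareto optimal solution at Hamming distance $i$ from the knee, the next point towards the knee is found with probability $\Omega(i/n)$ per generation. Summing over $i$ on both segments gives another $O(n\log n)$ generations. Each generation costs $O(n)$ evaluations. ∎

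## 5 Analysis of SMS-EMOA with an Archive

Bian et al. [2024] obtained the same bounds for both algorithms. We prove in Theorem 4 that SMS-EMOA keeps its OneMinMax bound on the problem of Theorem 3. The proof inserts one phase, for finding the knee, between their two phases.

**Theorem 4.** *For every constant $w>0$, SMS-EMOA with an archive and $\mu=3$ finds the Pareto front of WeightedOneMinMax in $O(n\log n)$ expected fitness evaluations.*

*Proof.* The first phase ends when the population contains $0^n$ and $1^n$. The best value of each objective never decreases, and a deficit $X$ has drift $\Omega(X/n)$, as in Lemma 1. This phase takes $O(n\log n)$ expected generations.

The second phase ends when the third member $z$ is the knee. The hypervolume of $\{0^n,1^n,z\}$ is a constant plus $f_1(z)f_2(z)$. Hence this product never decreases, and an offspring with a larger product is always accepted.

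Let $a$ be the number of 0-bits of $z$ at odd positions, let $b$ be the number of 1-bits at even positions, and let $K=(w+1)n/2$. Then $f_1+f_2=2K-a-b$ and $f_1-f_2=(2w+1)(b-a)$. Therefore
$$G:=4K^2-4f_1(z)f_2(z)=(a+b)(4K-a-b)+(2w+1)^2(a-b)^2=\Theta(n)\cdot(a+b).$$

Decreasing the larger of $a$ and $b$ by one lowers the first term by at least $2wn$ and raises the second by at most $(2w+1)^2$. A one-bit mutation of $z$ achieves this with probability $\Omega((a+b)/n)$. So $G$ has drift $\Omega(G/n)$, and the knee is found in $O(n\log n)$ expected generations. It is never lost afterwards.

In the third phase, a prefix of the knee followed by 0-bits gives any desired point of one segment of the front. A prefix followed by 1-bits gives any desired point of the other. Each missing point is thus created by one-point crossover with probability $\Omega(1/n)$ per generation. By the coupon collector bound, the archive is complete after another $O(n\log n)$ expected generations. Each generation costs one evaluation. ∎

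The main reason for the difference between the algorithms is how they value a solution. The hypervolume contribution rewards a solution for its own objective values. The crowding distance of an inner solution depends only on the values of its neighbors.

## 6 Conclusion

In this paper, we analyzed the long-run behavior of NSGA-II with a constant population size on bi-objective linear problems. With uniform crossover, deterioration removes essentially all progress beyond the line through the two extremes, from any initial population. An archive does not repair this on any curved problem in the class. With one-point crossover, a slight reweighting of OneMinMax separates NSGA-II from SMS-EMOA by a factor of $e^{n^{\Omega(1)}}$. Whether an archive can replace a large population therefore depends on both the shape of the front and the survival selection.

Three questions remain open. We do not know how fast $\mu$ must grow with $n$ to prevent the collapse. Under random initialization, our bound on the error of the archive depends on $\mu$, unlike our bound for the population. Finally, for one-point crossover we have treated one family of problems, and a counterpart of Theorem 1 for randomly ordered variables is still missing.
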